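# Doubly Robust Front-Door Estimation from Samplers: Query Complexity and a Cryptographic Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The doubly robust estimator for the generalized front-door model evaluates the density of the fitted mediator model. We determine what remains of its guarantee when the models can only be sampled, assuming overlap and a binary treatment and outcome. With black-box samplers, we find the minimax error up to constants, provided a sufficiently large constant number of calls per observation is allowed. Reaching an error $\varepsilon$ well below that of the outcome model requires $\Omega(k/\varepsilon^2)$ calls for a mediator with $k$ values. When the code of the samplers is given and the true mechanisms are efficient, we prove an equivalence: efficient doubly robust estimation is possible if and only if public-key encryption does not exist. For the front-door model with $r$ stages, the corresponding primitive is key agreement with $2r$ messages. These equivalences concern polynomial-size circuits, average-case estimation to every constant accuracy, and infinitely-often security.

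## 1 INTRODUCTION

Estimating the effect of a treatment $A$ on an outcome $Y$ from observational data takes two steps. A causal diagram first supplies a formula for $\psi^*=\mathbb E[Y\mid do(a^*)]$, and the formula is then evaluated with fitted models. Doubly robust (DR) estimators make the second step tolerant of poor fits, because their bias is a product of model errors.

When the covariates $X$ satisfy the back-door (BD) criterion, the DR estimator combines a treatment model with an outcome model [Robins et al., 1994]. When $A$ and $Y$ share a hidden cause, a mediator $Z$ may still identify the effect through the generalized front-door (FD) formula [Pearl, 1995]:
$$\psi^*=\sum_{a,z,x}\Pr(a,x)\Pr(z\mid a^*,x)\,\mathbb E[Y\mid a,z,x].$$
Fulcher et al. [2020] gave a DR estimator for this quantity. Wang, Bhattacharyya, Tian and Vinodchandran [Wang et al.] bounded its finite-sample error by the $\chi^2$ divergences of three models $\widehat A(x)$, $\widehat Z(a,x)$ and $\widehat Y(a,z,x)$. They proposed constructing these models by distribution learning.

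Distribution learning has two kinds of output: a *generator*, which draws samples, and an *evaluator*, which returns probabilities [Kearns et al., 1994]. The models of Wang et al. are introduced as random variables, but the estimator also uses the ratio
$$\Pr[\widehat Z(a^*,x)=z]\,/\,\Pr[\widehat Z(a,x)=z].$$
Mechanistic simulators and many latent-variable models do not supply this ratio. Generators suffice for plug-in estimation of identifiable effects [Rahman et al., 2024]. We ask whether they also suffice for double robustness.

In the BD setting they do. In the FD setting we answer the question under both natural forms of access. For black-box generators we find the optimal trade-off between observations, model errors and calls. For generators whose code can be read, we show that double robustness fails precisely when public-key encryption exists, in the average-case, constant-accuracy sense of Section 2. The equivalence extends to longer front-door diagrams, where each stage corresponds to two messages of a key agreement protocol.

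## 2 OUR RESULTS

All variables have finite ranges, $A$ and $Y$ are binary, and $a^*=1$. Write $A(x)$, $Z(a,x)$ and $Y(a,z,x)$ for the true conditional distributions. With $\chi^2(\hat p\|p)=\sum(\hat p-p)^2/p$ and expectations under the true law, define
$$\delta_A^2=\mathop{\mathbb E}_x\chi^2\big(\widehat A(x)\|A(x)\big),\qquad \delta_Z^2=\mathop{\mathbb E}_{a,x}\chi^2\big(\widehat Z(a,x)\|Z(a,x)\big),\qquad \delta_Y^2=\mathop{\mathbb E}_{a,z,x}\chi^2\big(\widehat Y(a,z,x)\|Y(a,z,x)\big).$$
In the BD setting, $Z$ is omitted.

**Assumption 2.1.** *For a constant $\mu\in(0,1/4]$ and all $x,z$,*
$$\mu\le\Pr[A(x)=1]\le1-\mu,\qquad \mu\Pr[Z(1,x)=z]\le\Pr[Z(0,x)=z],$$
*and the same inequalities hold for $\widehat A$ and $\widehat Z$.*

**Back-door adjustment** The following elementary observation is our baseline.

**Proposition 2.2.** *Under Assumption 2.1 in the BD setting, $n$ observations and $O_\mu(n)$ sampler calls give error $O_\mu(n^{-1/2}+\delta_A\delta_Y)$ with probability $0.9$.*

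**Front-door adjustment with black-box samplers** Let the mediator have $k\ge2$ values, and here let $\delta_A,\delta_Z,\delta_Y\in[0,1]$ be known upper bounds on the model errors. An estimator sees $n$ observations and makes at most $Q$ adaptive sampler calls. Let $\mathcal R$ be the least error that can be guaranteed with probability $0.9$, in the worst case over covariate domains, true laws and models.

**Theorem 2.3.** *Under Assumption 2.1, there is a constant $C_\mu$ such that for all $Q\ge C_\mu n$,*
$$\mathcal R=\Theta_\mu\left(\frac1{\sqrt n}+\delta_Z(\delta_A+\delta_Y)+\min\left\{\delta_Y,\sqrt{\frac kQ}\right\}\right).$$
*The last term is a lower bound even when the treatment and mediator models are exact.*

The first two terms are the usual DR bound, and the third is the cost of having no evaluator. An error $\varepsilon\ll\delta_Y$ requires $\Omega(k/\varepsilon^2)$ calls, which is exponential in the bit length of the mediator.

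**Front-door adjustment with access to the code** An analyst who has trained a generator can also inspect it. We model this by an *efficient ensemble*: a polynomial-size random procedure that, for each size parameter $\lambda$, outputs circuits for the true structural equations and for the models. The estimator receives the model circuits and observations from the true law. It may depend on the ensemble, and probabilities include the draw of the instance.

Throughout, efficiency refers to non-uniform circuits of size polynomial in $\lambda$. A cryptographic primitive *exists* if it is correct and secure on an infinite set of $\lambda$. Appendix B gives the definitions.

**Theorem 2.4.** *Consider efficient FD ensembles satisfying Assumption 2.1.*

*(a) Suppose public-key encryption does not exist. For every ensemble and every constant $\varepsilon\in(0,1/2)$, there is a polynomial-size estimator $\psi_n$ with $n=O_\mu(\varepsilon^{-2}\log(1/\varepsilon))$ such that, for all large $\lambda$,*
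$$\Pr\big[\,|\psi_n-\psi^*|>\varepsilon+C_\mu\,\delta_Z(\delta_A+\delta_Y)\big]\le\varepsilon.$$

*(b) Suppose public-key encryption exists, and let $\theta=\theta(\lambda)\in(0,1/4]$ have polynomially many binary digits. There is an ensemble with $\mu=1/4$, $\delta_A=\delta_Z=0$ and $\delta_Y\le2\theta$ on which every polynomial-size estimator satisfies*
$$\Pr\big[\,|\psi_n-\psi^*|\ge\theta/8\big]\ge1/2-o(1)$$
*along an infinite set of $\lambda$.*

In part (b), the estimator of Fulcher et al. has error $O(n^{-1/2})$, so the obstruction is purely computational. Efficient estimators suffer the outcome model's error at first order, although they hold a perfect mediator model.

Part (a) is not obtained by approximating the density ratio. A pseudorandom generator already makes that infeasible: let $Z$ be either pseudorandom or uniform, with probabilities that depend on $a$. Part (a) shows that double robustness survives such hardness unless public-key encryption is possible.

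**Front-door adjustment with several stages** In the $r$-stage model, the treatment is followed by $Z_1,L_1,\dots,Z_r,L_r=Y$. The mediators $Z_i$ are children of $A$ and share one hidden cause. The variables $L_i$ are not children of $A$, and share another hidden cause with it. The case $r=1$ is the FD model.

The model consists of a simulator for the mediator block and a simulator for the block $(A,L_1,\dots,L_r)$. Their $\chi^2$ errors $\delta_Z$ and $\delta_{AY}$, and the overlap condition, are given in Appendix B.3.

**Theorem 2.5.** *Fix $r\ge1$, and consider efficient $r$-stage ensembles satisfying Assumption B.1.*

*(a) Suppose $2r$-message key agreement does not exist. For every ensemble and every constant $\varepsilon\in(0,1/2)$, there is a polynomial-size estimator with $n=O_{r,\mu}(\varepsilon^{-2}\log(1/\varepsilon))$ such that, for all large $\lambda$,*
$$\Pr\big[\,|\psi_n-\psi^*|>\varepsilon+C_{r,\mu}\,\delta_Z\delta_{AY}\big]\le\varepsilon.$$

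*(b) Suppose $2r$-message key agreement exists. There is an ensemble with $\mu=1/4$ and an exact mediator simulator on which every polynomial-size estimator has error at least $1/32$, with probability at least $1/2-o(1)$, along an infinite set of $\lambda$.*

The proof of (a) treats the two blocks as the parties of a protocol. The bias of a suitable score is a sum of correlations between a private value of one party and a private value of the other. We fit weights and regressions until one of these values cannot be efficiently predicted from the transcript. Any remaining bias is then a correlation that an eavesdropper cannot reproduce, and it can be amplified into a secret key.

## 3 CONCLUSION

Small $\chi^2$ error makes a model statistically adequate for DR estimation. For front-door effects, the form in which the model is delivered also matters. Under overlap, we determined the cost of black-box sampling and characterized efficient average-case estimation from the samplers' code.

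The positive parts of Theorems 2.4 and 2.5 are existence results: the circuits are non-uniform, and the exponent of their size depends on $\varepsilon$. We have not proved the equivalence for uniform algorithms or for inverse-polynomial accuracy.

## References

S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

R. Bhattacharya, R. Nabi, and I. Shpitser. Semiparametric inference for causal effects in graphical models with hidden variables. *JMLR*, 2022.

A. Bhattacharyya, S. Gayen, S. Kandasamy, V. Raval, and N. V. Vinodchandran. Efficient interventional distribution learning in the PAC framework. *AISTATS*, 2022.

C. Dwork, M. Naor, and O. Reingold. Immunizing encryption schemes from decryption errors. *EUROCRYPT*, 2004.

I. R. Fulcher, I. Shpitser, S. Marealle, and E. J. Tchetgen Tchetgen. Robust inference on population indirect causal effects: the generalized front door criterion. *JRSS B*, 2020.

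O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *JACM*, 1986.

O. Goldreich, N. Nisan, and A. Wigderson. On Yao's XOR-lemma. In *Studies in Complexity and Cryptography*, 2011.

Y. Gu, Q. Yin, T. Cai, and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

A. Guo and R. Nabi. Average causal effect estimation in DAGs with hidden variables: beyond back-door and front-door criteria. arXiv:2409.03962, 2024.

A. Guo, D. Benkeser, and R. Nabi. Targeted machine learning for average causal effect estimation using the front-door functional. arXiv:2312.10234, 2023.

I. Haitner, K. Nissim, E. Omri, R. Shaltiel, and J. Silbak. Computational two-party correlation: a dichotomy for key-agreement protocols. *FOCS*, 2018.

J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

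D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. *Ann. Statist.*, 2021.

T. Holenstein and R. Renner. One-way secret-key agreement and applications to circuit polarization and immunization of public-key encryption. *CRYPTO*, 2005.

H. Hu and D. Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.

R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. *FOCS*, 1989.

J. Jin and V. Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341, 2025.

M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

M. P. Kim, C. Kern, S. Goldwasser, F. Kreuter, and O. Reingold. Universal adaptability: target-independent inference that competes with propensity scoring. *PNAS*, 2022.

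J. Pearl. Causal diagrams for empirical research. *Biometrika*, 1995.

M. M. Rahman, M. Jordan, and M. Kocaoglu. Conditional generative models are sufficient to sample from any causal effect estimand. *NeurIPS*, 2024.

J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 1997.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.

S. Rudich. The use of interaction in public cryptosystems. *CRYPTO*, 1991.

A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. *JACM*, 2003.

J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

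Y. Wang, A. Bhattacharyya, J. Tian, and N. V. Vinodchandran. PAC style guarantees for doubly robust generalized front-door estimator. Manuscript.

## A RELATED WORK

Structure-agnostic minimax theory studies estimation from black-box nuisance fits [Balakrishnan et al., 2023, Jin and Syrgkanis, 2025]. Recent work obtains sharp rates that separate approximation error from stochastic error [Gu et al., 2026, Hu and Simchi-Levi, 2026]. These results allow the fitted functions to be evaluated. Our lower bounds for the first two terms of Theorem 2.3 use the standard arguments of this literature, whose random-sign mixtures are in the spirit of Robins and Ritov [1997]. The contribution of that theorem is the query term and its matching estimator.

The $r$-stage diagrams satisfy the identification condition of Tian and Pearl [2002]. DR estimators under this condition are due to Bhattacharya et al. [2022]. Guo et al. [2023] and Guo and Nabi [2024] avoid mediator densities by fitting density ratios and sequential regressions as additional nuisances. Theorem 2.4(b) shows that, if public-key encryption exists, adequate fits cannot always be computed even from a perfect generator. Bhattacharyya et al. [2022] construct generators and evaluators for interventional distributions, and base a hardness result for evaluators on statistical zero knowledge. Their target is a distribution, whereas ours is a single mean.

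The closest precedent for our technique is the dichotomy of Haitner et al. [2018]: a protocol with single-bit outputs either has outputs that look uncorrelated given its transcript, or yields infinitely-often key agreement. Lemma D.3 is a weighted, non-uniform variant, and the idea of using a nearly optimal efficient forecaster is theirs. Its update step is standard boosting [Trevisan et al., 2009]. Lemma D.2 follows the polarization argument of Sahai and Vadhan [2003], which has computational counterparts in Dwork et al. [2004] and Holenstein and Renner [2005]. Replacing a density ratio by weights or predictions that pass a class of tests is familiar from balancing and multicalibration [Hirshberg and Wager, 2021, Kim et al., 2022]. What we add is the reduction, in both directions, between double robustness and key agreement, with the exact number of messages. Rudich [1991] gives black-box evidence that this number matters for key agreement.

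## B MODEL DESCRIPTION

### B.1 BACK-DOOR ADJUSTMENT

The edges are $X\to A$, $X\to Y$ and $A\to Y$. Write $\pi=\Pr[A(x)=1]$ and $m=\mathbb E\,Y(1,x)$, so that $\psi^*=\mathbb E_x m$. We suppress $x$, and hats denote the corresponding model quantities.

### B.2 FRONT-DOOR ADJUSTMENT

The edges are $A\to Z\to Y$, $A\leftrightarrow Y$, and an edge from $X$ to each other variable. Write $q_a(z)=\Pr[Z(a,x)=z]$ and $m(z)=\mathbb E\,Y(0,z,x)$. Then
$$\psi^*=\mathbb E[AY]+\mathop{\mathbb E}_x\Big[(1-\pi)\sum_zq_1(z)m(z)\Big].\tag{1}$$
Any choice of the three conditional distributions is realized by a causal model on this diagram, by including the noise that determines $A$ in the hidden cause.

### B.3 SEVERAL STAGES

Let $V=(V_1,\dots,V_{2r})=(Z_1,L_1,\dots,Z_r,L_r)$, with $Y=V_{2r}$. A causal model consists of a distribution for $X$ and two interactive machines. Their independent private coins are the hidden variables.

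- The *mediator block* takes input $(a,x)$ and produces the odd moves.
- The *outcome block* takes input $x$, produces $A$, and then produces the even moves.

Each block sees all earlier moves $V_i$. In observational data the mediator block receives $a=A$. Under $do(A=1)$ it receives $a=1$.

For a history $u=(v_1,\dots,v_j)$, let $q_a(u)$ be the probability that the mediator block makes the odd moves of $u$ when fed the even ones. Let $e_a(u)$ be the probability that the outcome block produces $A=a$ and the even moves of $u$ when fed the odd ones. By independence of the coins, the law of $(A,V)$ given $x$ is $q_a(v)e_a(v)$, which we abbreviate to $qe$. Likewise,
$$\psi^*=\mathop{\mathbb E}_x\sum_{a,v}y\,q_1(v)e_a(v).$$
The model $M$ is a pair of machines of the same form, with kernels $\hat q$ and $\hat e$. Define
$$\delta_Z^2=\mathbb E_x\chi^2(\hat qe\,\|\,qe),\qquad \delta_{AY}^2=\mathbb E_x\chi^2(q\hat e\,\|\,qe).$$
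In our bounds, a product of errors is read as $0$ if $\hat q=q$ or $\hat e=e$. Otherwise it is infinite whenever one factor is infinite.

**Assumption B.1.** *For all $x$, we have $\mu\le\pi\le1-\mu$, and every history $u$ of length less than $2r$ satisfies $\mu q_1(u)\le q_0(u)$ and $\mu e_0(u)\le e_1(u)$. The same holds for the model.*

For $r=1$ this is Assumption 2.1. The model's outcome block then draws $A\sim\widehat A(x)$ followed by $\widehat Y(A,z,x)$, and the two definitions of $\delta_Z$ agree. Expanding the divergence gives
$$\delta_{AY}^2\le\delta_A^2+\mu^{-2}\delta_Y^2.\tag{2}$$

### B.4 ENSEMBLES AND KEY AGREEMENT

An *efficient ensemble* is a family of polynomial-size randomized circuits indexed by $\lambda$. Each outputs an *instance*, which consists of a circuit that samples $X$, circuits for the two true blocks, and circuits for $M$. Every instance must satisfy the overlap assumption with the same $\mu$. An estimator receives $M$ and independent observations.

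Let $I\subseteq\mathbb N$ be infinite. A quantity is *negligible on $I$* if it is $\lambda^{-\omega(1)}$ along $I$. A random sign $t$ is *$\gamma$-hidden given $T$ on $I$* if, for every polynomial $s$ and all large $\lambda\in I$, every $\pm1$-valued circuit $f$ of size $s(\lambda)$ satisfies $|\mathbb E[t f(T)]|\le\gamma$.

A *protocol* is run by polynomial-size parties Alice and Bob with independent private coins. Alice speaks first, and $T$ denotes the transcript. A protocol with outputs $t_A,t_B\in\{\pm1\}$ is a *key agreement on $I$* if $\Pr[t_A\ne t_B]$ is negligible on $I$, and $t_B$ is $\lambda^{-c}$-hidden given $T$ on $I$ for every $c$. Key agreement *exists* if this holds for some infinite $I$.

Two-message key agreement is equivalent to semantically secure public-key encryption of a bit. In one direction, Alice's message is the public key and Bob masks the plaintext with $t_B$. In the other, Bob encrypts a random bit.

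We use one cryptographic result without proof. It combines Impagliazzo and Luby [1989], Håstad et al. [1999] and Goldreich et al. [1986]. Their reductions apply separately at each $\lambda$, and so preserve $I$.

**Fact B.2.** *Suppose there is a key agreement on $I$. For every polynomial $p$, there is a polynomial-size keyed family $F_s:\{0,1\}^\lambda\to\{0,1\}^{p(\lambda)}$ that polynomial-size oracle circuits distinguish from a random function only with advantage negligible on $I$.*

## C PROOFS FOR BLACK-BOX SAMPLERS

In this section, $\lesssim$ hides constants depending only on $\mu$.

### C.1 PROOF OF PROPOSITION 2.2

For each observation, draw from $\widehat A(X)$ until a one appears, and let $N$ count the preceding zeros. Then $\mathbb E[N\mid X]=(1-\hat\pi)/\hat\pi$ and $\mathbb E N^2\lesssim1$. Independently draw $Y'\sim\widehat Y(1,X)$, and use the score
$$Y'+A(N+1)(Y-Y').$$
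Its second moment and expected number of calls are $O_\mu(1)$. Its bias is $\mathbb E_x[(\pi-\hat\pi)(m-\hat m)/\hat\pi]$, which is $O_\mu(\delta_A\delta_Y)$ by Cauchy–Schwarz. Apply Chebyshev's inequality to the average score and Markov's inequality to the number of calls. ∎

### C.2 UPPER BOUND IN THEOREM 2.3

For each observation, draw $N$ as above, together with $Z'\sim\widehat Z(1,X)$, $Y'\sim\widehat Y(0,Z',X)$ and $Y''\sim\widehat Y(0,Z,X)$. Define
$$\phi_1=AY+(1-A)Y'+AN(Y''-Y'),\qquad \phi_2=(1-A)W(Y-Y'').$$
The weight $W$ is generated in rounds. Each round draws once from $\widehat Z(0,X)$ and once from $\widehat Z(1,X)$. Stop when the first of these draws equals $Z$, or after $t=\lceil\min\{Q,k/\delta_Z^2\}\rceil$ rounds. Let $W$ count the draws from $\widehat Z(1,X)$ that equal $Z$.

Put $\rho=\hat q_1/\hat q_0\le1/\mu$, with $0/0=0$. Given $(X,Z)$, the number of rounds $\tau$ is a truncated geometric variable, and $W$ given $\tau$ is $\mathrm{Bin}(\tau,\hat q_1(Z))$. Hence
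$$w:=\mathbb E[W\mid X,Z]=\rho\,\big(1-(1-\hat q_0)^t\big),\qquad \mathbb EW^2\le\mu^{-1}+2\mu^{-2}.$$
Both scores therefore have second moment $O_\mu(1)$.

*Number of calls.* We have $q_0\le2\hat q_0+2(\sqrt{q_0}-\sqrt{\hat q_0})^2$. So every function $0\le f\le B$ satisfies
$$\sum_zq_0f\le2\sum_z\hat q_0f+2B\chi^2(\hat q_0\|q_0).\tag{3}$$
Also $\mathbb E_x\chi^2(\hat q_a\|q_a)\le\delta_Z^2/\mu$ for both $a$. Taking $f=\min\{t,1/\hat q_0\}$ shows that $\phi_2$ uses $O_\mu(k+t\delta_Z^2)=O_\mu(k)$ calls in expectation. The score $\phi_1$ uses $O_\mu(1)$.

*Bias.* Put $\Delta=m-\hat m$, so that $\mathbb E_x\sum_zq_0\Delta^2\lesssim\delta_Y^2$. By (1), the bias of $\phi_1+\phi_2$ is
$$\mathop{\mathbb E}_x\Big[\frac{\pi-\hat\pi}{\hat\pi}\sum_z(q_1-\hat q_1)\hat m\Big]+\mathop{\mathbb E}_x\Big[(1-\pi)\sum_z(q_0w-q_1)\Delta\Big].\tag{4}$$
The first term is $O_\mu(\delta_A\delta_Z)$. For the second, write
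$$q_0w-q_1=q_0(w-\rho)+(q_0-\hat q_0)\rho+(\hat q_1-q_1).$$
The last two summands contribute $O_\mu(\delta_Z\delta_Y)$, by Cauchy–Schwarz and overlap. Since $\sum_z\hat q_0(1-\hat q_0)^{2t}\le k/t$, inequality (3) gives
$$\mathbb E_x\sum_zq_0(w-\rho)^2\lesssim k/t+\delta_Z^2\lesssim k/Q+\delta_Z^2.$$
The total bias is thus $O_\mu(\delta_Z(\delta_A+\delta_Y)+\delta_Y\sqrt{k/Q})$. Setting $w=0$ in (4) shows that $\phi_1$ alone has bias $O_\mu(\delta_A\delta_Z+\delta_Y)$.

*The estimator.* Fix a small constant $c=c(\mu)$, and average $\phi_1$ over all observations. If $k/Q\le c\delta_Y^2$, add the average of $\phi_2$ over the first $\min\{n,\lfloor cQ/k\rfloor\}\ge1$ observations. For small $c$ and large $C_\mu$, the expected number of calls is at most $Q/20$. Abort if $Q$ calls do not suffice. Markov's and Chebyshev's inequalities give the claimed error in both cases. ∎

### C.3 LOWER BOUND IN THEOREM 2.3

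We use two priors on instances, indexed by $b\in\{0,1\}$. An estimator that succeeds with probability $0.9$ cannot have error below half the gap between their effects if the laws of its view are at total variation distance less than $0.8$.

In the first three constructions, $X$ is uniform on a set so large that the observed covariates are distinct with probability at least $0.99$. We condition on this event. The treated outcome is $0$ in both the truth and the model, and the variables $\sigma$ are independent uniform signs.

*The query term.* Leaving one symbol unused if necessary, take $k$ even, and write $z=(j,s)\in[k/2]\times\{\pm1\}$. Let $\theta=\frac14\min\{\delta_Y,\sqrt{k/Q}\}$ and
$$\pi=\tfrac12,\qquad q_0=\tfrac1k,\qquad q_1(j,s)=\frac{1+\sigma_{xj}s/2}{k},\qquad m(j,s)=\tfrac12+b\theta\sigma_{xj}s.$$
The treatment and mediator models are exact, and $\hat m=1/2$. The outcome error is at most $2\theta\le\delta_Y$, and $\psi^*=1/4+b\theta/4$.

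Give the estimator all the signs except the $\sigma_{x_ij_i}$ that belong to untreated observations $(x_i,j_i,s_i,y_i)$. The data and the disclosed signs have the same joint law for both $b$. Conditionally on them, the undisclosed signs are independent, with means $2b\theta s_i(2y_i-1)$.

Answer a call to $\widehat Z(1,x_i)$ by first drawing $j$ uniformly, disclosing $\sigma_{x_ij}$ if it is not yet known, and then drawing $s$. No other call depends on an undisclosed sign. Each call discloses a new sign with conditional probability at most $2/k$. Each disclosure contributes at most $4\theta^2$ to the Kullback–Leibler divergence of the view under $b=1$ from the view under $b=0$. By the chain rule, this divergence is at most $8\theta^2Q/k\le1/2$. Pinsker's inequality bounds the total variation by $1/2$, or by $0.51$ without the conditioning. Hence $\mathcal R\ge\theta/8$.

*The product terms.* Use two symbols $z=\pm1$. Let $\hat\pi=1/2$, and let $q_0,\hat q_0,\hat q_1$ be uniform. Put $(\alpha,\beta,\theta)=(\delta_A,\delta_Z,\delta_Y)/4$.

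- Take $\pi=1/2$, $q_1(z)=(1+\beta\sigma_xz)/2$, $m(z)=1/2+b\theta\sigma_xz$ and $\hat m=1/2$. The effects differ by $\beta\theta/2$.
- Take $\pi=1/2+\alpha\sigma_x$, $q_1(z)=(1+b\beta(\sigma_x-2\alpha)z)/2$ and $m=\hat m=1[z=1]$. As the covariate domain grows, the effects converge in probability to constants that differ by $\alpha\beta$.

Both constructions satisfy overlap and the error bounds. Averaging over $\sigma_x$ makes the law of one observation independent of $b$. In the second construction, this follows from $\mathbb E[\pi(\sigma_x-2\alpha)]=0$. The models are fixed, so calls give no information. Thus $\mathcal R\gtrsim\delta_Z(\delta_A+\delta_Y)$.

*The sampling term.* Use exact models and $Y=X\in\{0,1\}$. Then $\psi^*$ is an unknown Bernoulli mean, so $\mathcal R\gtrsim n^{-1/2}$. ∎

## D PUBLIC PREDICTION WITHOUT KEY AGREEMENT

The first two lemmas are standard, and we prove them in the form that we need. The first is Yao's XOR lemma, with Levin's proof [Goldreich et al., 2011].

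**Lemma D.1.** *Let $t$ be $\gamma$-hidden given $T$ on $I$, where $\gamma\le1$. Let $(T_i,t_i)_{i\le\ell}$ be polynomially many independent copies. For every $c$, the product $t_1\cdots t_\ell$ is $(\gamma^\ell+\lambda^{-c})$-hidden given $(T_1,\dots,T_\ell)$ on $I$.*

*Proof.* Fix a polynomial $s$, and put $\zeta=\lambda^{-c}/\ell$. Let $a_i$ be the largest absolute correlation of a size-$s$ circuit $f(T_1,\dots,T_i)$ with $t_1\cdots t_i$, and let $a_0=1$. For an optimal $f$, set
$$H(T_i)=\mathbb E[f\,t_1\cdots t_{i-1}\mid T_i].$$
Fixing the last input of $f$ shows that $|H|\le a_{i-1}$.

For some choice of $\lceil\zeta^{-2}\rceil$ hard-wired samples of the first $i-1$ copies, the empirical version of $H$ is within $\zeta$ of $H$ in $L^1$. Clipping it to $[-a_{i-1},a_{i-1}]$ preserves this bound. The clipped function is $a_{i-1}$ times a mixture of $\pm1$-valued thresholds of the empirical average. These thresholds have polynomial size, uniformly in $i$. So $a_i\le\gamma a_{i-1}+\zeta$ for all large $\lambda\in I$, and the claim follows by induction. ∎

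We also use the following identity. If $t'$ is a uniform sign independent of $T$, then for every $\pm1$-valued $f$,
$$\mathbb Ef(T,t)-\mathbb Ef(T,t')=\tfrac12\,\mathbb E\big[t\,(f(T,1)-f(T,-1))\big].\tag{5}$$
Replacing a $\gamma$-hidden sign by a uniform one therefore changes the mean of a polynomial-size test by at most $\gamma$.

**Lemma D.2.** *Let $\alpha\in(0,1)$ be constant. Suppose that Bob speaks last in a protocol, that $\mathbb E[t_At_B]\ge\alpha$ on $I$, and that $t_B$ is $(\alpha^2/4)$-hidden given $T$ on $I$. Then there is a key agreement on $I$ with the same number of messages.*

*Proof.* All repetitions below are independent and run in parallel.

First, run $\ell=\lceil\log_2\lambda\rceil$ copies, and let each party multiply their outputs. The correlation is at least $\alpha^\ell$. By Lemma D.1, Bob's output is $((\alpha^2/4)^\ell+\lambda^{-c})$-hidden for every $c$.

Second, run $R=\lceil\lambda\alpha^{-2\ell}\rceil$ copies of this protocol. The number $R$ is polynomial in $\lambda$. Bob draws a uniform sign $u$, outputs it, and appends all the signs $ut_B^{(i)}$ to his last message. Alice outputs the majority of the signs $ut_B^{(i)}t_A^{(i)}$. By Hoeffding's inequality, she errs with probability at most $e^{-\lambda/2}$. Replace the $t_B^{(i)}$ by uniform signs one at a time, using (5) with $u$ and the other copies hard-wired. After all the replacements, the transcript is independent of $u$. Hence the correlation of $u$ with any polynomial-size test is at most
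$$R\big((\alpha^2/4)^\ell+\lambda^{-c}\big)\le2/\lambda+R\lambda^{-c}\le1/2$$
for large $c$ and large $\lambda\in I$.

Third, run $\lambda$ copies of the second protocol and multiply the outputs. The parties disagree with probability at most $\lambda e^{-\lambda/2}$, and Lemma D.1 gives secrecy. ∎

In the next lemma, Alice begins by privately drawing a value $\omega$. The rest of the protocol uses $\omega$ and fresh coins. Numerical outputs of circuits are dyadic rationals.

**Lemma D.3.** *Suppose $2r$-message key agreement does not exist. Consider a protocol with at most $2r$ messages in which Bob speaks last, possibly with an empty message. Bob privately computes $\xi,\eta\in[0,1]$ satisfying $\mathbb E[\xi\mid T]\le\mathbb E[\eta\mid T]$.*

*For every constant $\alpha\in(0,1)$ and every infinite $I$, there are an infinite $I'\subseteq I$ and a polynomial-size $f(T)\in[0,1]$ with the following property. For every polynomial-size function $g\in[-1,1]$ of Alice's view and all large $\lambda\in I'$,*
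$$\mathop{\mathbb E}_\omega\Big[\big(\mathbb E[\,g\,(\xi-\eta f(T))\mid\omega\,]\big)^2\Big]\le\alpha.$$

*Proof.* Let $\beta\le\alpha^2/4$ be a power of $1/2$. Put $f^*=\mathbb E[\xi\mid T]/\mathbb E[\eta\mid T]\in[0,1]$, with $0/0=0$, and define the potential
$$\Phi(f)=\mathbb E[\eta(f-f^*)^2]\in[0,1].$$
Given $f$, let Bob output a random sign $t_B$ with conditional mean $\xi-\eta f(T)$.

Start with $f=0$ and $I'=I$. Suppose $t_B$ is not $\beta$-hidden on $I'$. Then some polynomial-size $h(T)\in\{\pm1\}$ satisfies
$$\mathbb E[h\,\eta(f^*-f)]=\mathbb E[h\,t_B]>\beta$$
on an infinite subset of $I'$. Replace $I'$ by this subset, and replace $f$ by $f+\beta h$ clipped to $[0,1]$. On the new $I'$, the potential falls by at least $2\beta^2-\beta^2=\beta^2$. The process stops after at most $\beta^{-2}$ steps. This number is constant, so the final $f$ has polynomial size, and $t_B$ is $\beta$-hidden on the final $I'$.

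Suppose that some $g$ violates the conclusion on an infinite subset of $I'$. Write $G=g(\xi-\eta f(T))$. Alice can simulate a second run of the entire protocol with the same $\omega$, playing both parties, and obtain its value $G'$. She outputs a random sign $t_A$ with conditional mean $gG'$. The two runs are independent given $\omega$, so on that subset
$$\mathbb E[t_At_B]=\mathbb E[GG']=\mathbb E_\omega\big[(\mathbb E[G\mid\omega])^2\big]>\alpha.$$
Lemma D.2 gives a key agreement with at most $2r$ messages. Padding it with empty messages contradicts the hypothesis. ∎

## E PROOFS OF THEOREMS 2.4 AND 2.5

### E.1 REDUCTION TO ONE EXACT BLOCK

Let $\phi(a,v)$ be a score, which may also depend on $(M,x)$. At a given $x$, its bias under kernels $(q,e)$ is
$$\mathrm b(q,e)=\sum_{a,v}e_a(v)\big[q_a(v)\phi(a,v)-q_1(v)\,y\big].$$
This expression is bilinear. With $\Delta q=q-\hat q$ and $\Delta e=e-\hat e$, we therefore have
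$$\mathrm b(q,e)=\mathrm b(\hat q,e)+\mathrm b(q,\hat e)-\mathrm b(\hat q,\hat e)+\mathrm b(\Delta q,\Delta e).\tag{6}$$

**Lemma E.1.** *Under Assumption B.1, if $|\phi|\le K$, then $\mathbb E_x|\mathrm b(\Delta q,\Delta e)|\le(K+1+\mu^{-1})\,\delta_Z\delta_{AY}$.*

*Proof.* The claim is immediate if a block is exact, so we may assume that both errors are finite. Fix $x$ of positive probability. Then
$$|\mathrm b(\Delta q,\Delta e)|\le(K+1)\sum_{a,v}|\Delta q_a||\Delta e_a|+\sum_v|\Delta q_1||\Delta e_0|.$$
Let $(a,a')\in\{(0,0),(1,1),(1,0)\}$. We first show that a sequence $v$ with $q_a(v)e_{a'}(v)=0$ contributes nothing. Take its shortest prefix $u$ on which this product vanishes. Each move changes only one factor, so exactly one factor vanishes at $u$.

- If $q_a(u)=0$, then $e_a(u)>0$, using overlap when $a\ne a'$. Finiteness of $\chi^2(\hat qe\|qe)$ forces $\hat q_a(u)=0$, so $\Delta q_a(v)=0$.
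- If $e_{a'}(u)=0$, then likewise $q_{a'}(u)>0$. Finiteness of $\chi^2(q\hat e\|qe)$ forces $\hat e_{a'}(u)=0$, so $\Delta e_{a'}(v)=0$.

On the remaining sequences, Cauchy–Schwarz gives
$$\sum_v|\Delta q_a||\Delta e_{a'}|\le\Big(\sum_v e_{a'}\frac{(\Delta q_a)^2}{q_a}\Big)^{1/2}\Big(\sum_v q_a\frac{(\Delta e_{a'})^2}{e_{a'}}\Big)^{1/2}.$$
The two cases with $a=a'$ sum to at most $P_x:=\{\chi^2(\hat qe\|qe)\,\chi^2(q\hat e\|qe)\}^{1/2}$. For $(a,a')=(1,0)$, sum out $y$ in the first factor and use $e_0\le e_1/\mu$ on the resulting history. Use $q_1\le q_0/\mu$ in the second factor. This case is then at most $P_x/\mu$. Finally, $\mathbb E_xP_x\le\delta_Z\delta_{AY}$. ∎

### E.2 CONSTRUCTION OF THE SCORE

Decreasing $\mu$ by at most a factor of two, assume that it is a power of $1/2$. Put $K=1+2r/\mu$.

**Lemma E.2.** *Suppose $2r$-message key agreement does not exist. Fix an efficient ensemble satisfying Assumption B.1 and a constant $\zeta>0$. There is a polynomial-size score $\phi(M,x,a,v)$, bounded by $K$, such that for all large $\lambda$,*
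$$\mathbb E\big[\,|\mathrm b(\hat q,e)|+|\mathrm b(q,\hat e)|+|\mathrm b(\hat q,\hat e)|\,\big]\le\zeta.\tag{7}$$
*The expectation is over the instance and $x$.*

*Proof.* Let $s(\lambda)\le\infty$ be the least size of a score that is bounded by $K$ and satisfies (7). If the lemma fails, then $\log s(\lambda)/\log\lambda\to\infty$ along some infinite set $I$. It therefore suffices to construct a polynomial-size score that satisfies (7) on an infinite subset of $I$.

*Step 1: the form of the score.* We will choose functions $h_j(v_{\le j})\in[0,1]$ and $w_j(v_{<j})\in[0,1/\mu]$, which also depend on $(M,x)$, with $h_{2r}=y$. Put $D_j=h_j-h_{j-1}$. Let $a_j=1$ for odd $j$ and $a_j=0$ for even $j$. Define
$$\phi=AY+(1-A)h_0+\sum_{j=1}^{2r}1[A=a_j]\,w_jD_j.$$
Then $|\phi|\le K$. Substituting $y=h_0+\sum_jD_j$ in the $a=0$ part of the target gives, for any two blocks with kernels $(q',e')$,
$$\mathrm b(q',e')=\sum_{j=1}^{2r}\mathrm b_j(q',e'),\qquad \mathrm b_j(q',e')=\sum_v\big(q'_{a_j}e'_{a_j}w_j-q'_1e'_0\big)D_j.$$

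*Step 2: each $\mathrm b_j$ is a two-party correlation.* Call the block that makes move $j$ the *mover*. Run the two blocks as follows.

- For odd $j$, give the mediator block the input $a=1$. Put $\Gamma=1$ and $S=1[A=1]$.
- For even $j$, let the mediator block privately draw a uniform bit $c$ and use the input $a=c$. Put $\Gamma=1[A=0]$ and $S=1[c=0]$.

In both cases the outcome block keeps $A$ private. Let $\kappa_j=1$ for odd $j$ and $\kappa_j=1/2$ for even $j$. Direct expansion gives
$$\mathbb E\big[\,\Gamma D_j\cdot\big(Sw_j-(1-S)\big)\big]=\kappa_j\,\mathrm b_j(q',e').\tag{8}$$
Once $v_{<j}$ has been exchanged, the mover can compute the first factor by generating $v_j$ privately. The other block can compute the second factor.

*Step 3: two protocols for each $j$.* Alice draws $\omega$, which consists of an instance, a covariate value $x$ from that instance, and a fair coin. She sends $(M,x)$. Bob plays one block, using its *model* circuit. Alice plays the other block, using its true circuit or its model circuit according to her coin. They exchange $v_{<j}$ as in Step 2. Bob then sends an empty message if he has not spoken last.

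If Bob plays the mediator block, there are $j$ messages for even $j$ and $j+1$ for odd $j$. If he plays the outcome block, Alice sends $v_1$ together with $(M,x)$ when $j\ge2$, so there are at most $\max\{j,2\}$ messages. In every case there are at most $2r$.

*Step 4: choosing the functions.* Fix a small constant $\alpha$. For $j=2r,\dots,1$, apply Lemma D.3 to both protocols, passing to a smaller infinite set each time.

When Bob is the mover, take $\xi=\Gamma h_j$ and $\eta=\Gamma$. The hypothesis of the lemma holds because $\xi\le\eta$. Set $h_{j-1}=f$. Then
$$\xi-\eta f=\Gamma D_j.$$

When Alice is the mover, take $\xi=\mu(1-S)$ and $\eta=S$. Given the transcript, the odds of $S=0$ against $S=1$ are $\hat e_0(v_{<j}):\hat e_1(v_{<j})$ for odd $j$, and $\hat q_1(v_{<j}):\hat q_0(v_{<j})$ for even $j$. Model overlap therefore gives $\mathbb E[\xi\mid T]\le\mathbb E[\eta\mid T]$. Set $w_j=f/\mu$. Then
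$$\xi-\eta f=-\mu\big(Sw_j-(1-S)\big).$$

*Step 5: bounding the bias.* Lemma D.3 holds for every polynomial-size $g$, including one chosen after all the functions have been fixed. Its conclusion also persists on subsets of $I'$. Take $g=\mu(Sw_j-(1-S))$ when Bob is the mover, and $g=\Gamma D_j$ when Alice is. Both lie in $[-1,1]$, and Alice can compute them.

By (8), the conditional mean in Lemma D.3 is $\pm\mu\kappa_j\mathrm b_j$, evaluated at the kernels being played. The two protocols and the two values of Alice's coin cover $(\hat q,e)$, $(q,\hat e)$ and $(\hat q,\hat e)$. For each of these pairs, $\mathbb E\,\mathrm b_j^2\le8\alpha/\mu^2$ for all large $\lambda$ in the final infinite set. The left side of (7) is then at most $6r\sqrt{8\alpha}/\mu$, which is below $\zeta$ for small $\alpha$. We applied Lemma D.3 only $4r$ times, so $\phi$ has polynomial size. ∎

**Proof of Theorems 2.5(a) and 2.4(a).** Take $\phi$ from Lemma E.2 with $\zeta=\varepsilon^2/4$, and let $\psi_n$ be its sample mean. By (6), Lemma E.1 and Markov's inequality, with probability at least $1-\varepsilon/2$ over the instance,
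$$|\mathbb E[\phi\mid\text{instance}]-\psi^*|\le\varepsilon/2+(K+1+\mu^{-1})\,\delta_Z\delta_{AY}.$$
By Hoeffding's inequality, $O(K^2\varepsilon^{-2}\log(1/\varepsilon))$ observations make the sampling error at most $\varepsilon/2$ with probability at least $1-\varepsilon/2$. This proves Theorem 2.5(a). Theorem 2.4(a) is the case $r=1$, combined with (2). ∎

### E.3 HARDNESS

**Proof of Theorems 2.5(b) and 2.4(b).** Take a $2r$-message key agreement on $I$, with messages padded to fixed lengths. Let $F_s$ be as in Fact B.2, with output long enough to supply Alice's coins. The ensemble draws a key $s$ and a uniform sign $b$, and outputs the following causal model.

- The covariate $X$ consists of a uniform $\nu\in\{0,1\}^\lambda$ and the first message that Alice sends with coins $F_s(\nu)$.
- The mediator block plays Bob with fresh coins, and $Z_i$ is his $i$-th message. On input $a$, it also draws a sign $u$ of mean $a/2$ and appends $ut_B$ to $Z_r$.
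- The outcome block draws a fair bit $A$ and recovers Alice's coins from $\nu$. For $i<r$, the variable $L_i$ is her next message. Finally, it computes $\tilde u=(ut_B)t_A$ and draws
$$Y\sim\mathrm{Bernoulli}\big(\tfrac12+(1-A)\,b\,\theta\,\tilde u\big).$$

The model's mediator block is the true one. Its outcome block produces a fair $A$, constant values $L_1,\dots,L_{r-1}$, and a fair $Y$. Thus $M$ does not depend on $(s,b)$.

We have $q_1\le\frac32q_0$, and $e_0=e_1$ on histories that exclude $Y$. The same holds for the model, so overlap holds with $\mu=1/4$. For $r=1$, we also have $\delta_A=\delta_Z=0$ and
$$\delta_Y^2=\frac12\cdot\frac{\theta^2}{1/4-\theta^2}\le4\theta^2.$$

*The effect determines $b$.* Under the intervention, $u$ has mean $1/2$, and $\psi^*=\frac12+\frac{b\theta}2\,\mathbb E[\tilde u\mid s]$. By correctness of the protocol and pseudorandomness of $F_s$, the probability $\Pr[t_A\ne t_B]$ is negligible on $I$. So with probability $1-o(1)$ over $s$, we have $\Pr[t_A\ne t_B\mid s]\le1/8$. In that event, $b(\psi^*-1/2)\ge\theta/8$. An estimate with error below $\theta/8$ then reveals $b$.

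*The data hide $b$.* A polynomial-size estimator reads polynomially many observations. Each of the following changes alters its probability of guessing $b$ by an amount negligible on $I$.

1. Replace $F_s$ by a random function. The values $\nu$ are distinct except with negligible probability, so the observations now come from independent honest executions of the protocol.
2. Replace $\tilde u$ by $u$ in every observation, using correctness.
3. Replace $t_B$ in the appended sign $ut_B$ by an independent uniform sign, one observation at a time, using (5). This is valid because an observation can now be generated from the transcript, $t_B$, $b$ and independent coins.

After these changes, $u$ is independent of the other recorded variables preceding $Y$, given $A$. When $A=0$, it has mean zero. Hence $Y$ is an independent fair bit in both arms, and the estimator's input is independent of $b$.

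In the original ensemble, the estimator therefore guesses $b$ with probability at most $1/2+o(1)$ along $I$. Its error is at least $\theta/8$ with probability at least $1/2-o(1)$. Taking $r=1$ proves Theorem 2.4(b), and taking $\theta=1/4$ proves Theorem 2.5(b). ∎
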